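# Heterogeneous Domain Adaptation at the Ratio of Dimensions: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semi-supervised heterogeneous domain adaptation (SsHeDA) classifies target data using a few target labels and a labeled source from another feature space. Existing theory shows that alignment restricts the target transformations, but not how many labels this saves. We prove that a fine-grained source divides the label complexity by its own dimension. If $d_s$ and $d_t$ are the source and target dimensions and almost all pairs of source points are nearly orthogonal, then $\widetilde O(d_t/d_s)$ target labels suffice at fixed margin and accuracy. The guarantee holds for every target marginal, tolerates imperfect alignment, and extends to kernel transformations. Its order is optimal up to logarithms. Without source labels, or without unlabeled target data, order $d_t-d_s$ labels are necessary. Under exact alignment we also remove the logarithms: for almost every sufficiently large source, error $\epsilon$ costs $\Theta((\lfloor d_t/d_s\rfloor-1)/\epsilon)$ labels. In particular, target labels can be dispensed with exactly when $d_t<2d_s$.

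**Index Terms**—Transfer learning, heterogeneous domain adaptation, label complexity

## 1 Introduction

Learning a linear classifier on $d_t$ features takes order $d_t$ labels in the worst case, even with unlimited unlabeled data. *Semi-supervised heterogeneous domain adaptation* (SsHeDA) tries to lower this cost with labeled data from a different feature space. No source point is paired with a target point, so a transformation between the two spaces has to be learned.

It is not obvious that this can help, since the transformation has more parameters than the classifier. Fang, Lu, Liu and Zhang [1] proposed an explanation: the learner need only consider transformations that are compatible with the source and the unlabeled data. Their bounds leave the size of the saving undetermined. Later experiments found that synthetic noise often works as well as a real source [5], [6], which put the saving itself in doubt.

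We determine the saving for linear transformations, with no assumption on the target marginal. The idea is that a source with many nearly orthogonal points acts as an error-correcting code. A very noisy estimate of the transformation still identifies the right source point, and such an estimate can be built from about $d_t/d_s$ matched pairs. The learner can guess these pairs and use its labels only to choose among the guesses.

We make three contributions.

1. We prove a distribution-free risk bound that needs $\widetilde O(d_t/d_s)$ labeled and $\widetilde O(d_t)$ unlabeled target data (Theorem 2). An explicit algorithm attains it, in quasi-polynomial time when the two dimensions are comparable.
2. We show that no balanced binary source can beat this ratio. The saving disappears if the source is coarse, its labels are withheld, the unlabeled data are removed, or the transformation has a hidden ReLU layer (Theorem 3).
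3. For almost every source we count the exact alignments up to a factor of four. This gives the minimax label complexity up to an absolute constant (Theorem 4 and Corollary 2).

Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the theorems, and Section 5 gives the algorithm. All proofs are in the appendices.

## 2 Related Work

### 2.1 Domain Adaptation Theory

In a common feature space, Ben-David *et al.* [2] bound the target risk through a discrepancy and a combined risk. For heterogeneous features, Zhou *et al.* [4] analyze an algorithm with sparse linear transformations. The closest work is [1], which adapts the compatibility framework of Balcan and Blum [3] and applies uniform convergence to a reduced transformation space.

### 2.2 Alignment Without Correspondences

Timilsina *et al.* [7] prove identifiability of the shared components of unpaired linear mixtures under assumptions on the latent model. Procrustes matching is studied for Gaussian clouds related by an orthogonal map [8], [9]. Unlabeled sensing recovers a linear map from shuffled outputs when the design is random [10], and several outputs make this easier [11]. Ben-Ari *et al.* [12] align unpaired views by matching anchor points. Goldwasser *et al.* [13] observe that a richer language can make unsupervised translation easier.

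### 2.3 Comparison With Existing Study

• *Theoretical Perspective.* The results in [7]–[11] constrain the distribution that plays the role of our target. Here the target may be chosen adversarially after the source, and the transformation need not be identifiable. To our knowledge, no earlier work shows that alignment alone makes the label complexity sublinear in $d_t$ for all target marginals.

• *Technical Perspective.* Guessing the partners of a random sample in order to linearize a quadratic assignment problem is due to Arora, Frieze and Kaplan [14]. Choosing from a list built without labels goes back to [15], [3]. The sufficiency of a cross-moment is related to the mean operator of [16], and our coupling-based risk term is in the spirit of [19]. Theorem 4 uses a rank perturbation argument in the style of Flanders [17] and a volume sampling inequality of Dereziński and Warmuth [18]. We reprove both.

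## 3 Problem Setting and Concepts

### 3.1 Problem Setting

**Problem 1 (SsHeDA).** *The learner receives $M=n_s\ge2$ labeled source data, together with $n_l$ labeled and $n_u$ unlabeled independent draws from a target domain $(X,Y)$. Its* error *is the expected fraction of the unlabeled target data that it misclassifies.*

Learners may be randomized. A fresh point can be classified by adding it to the unlabeled data, so by exchangeability the error is also an expected target risk.

We write the source data as $(z_a,y_a)$, $a\in[M]$, with $z_a\in\mathbb R^{d_s}$ and $\|z_a\|\le1$. These may be raw features or the output of any source transformation chosen without the target data. Logarithms are natural.

### 3.2 Concepts

• *Transformation Spaces.* A space $\mathcal F_t$ of maps $T:\mathcal X_t\to\mathbb R^{d_s}$ has *size* $D\ge1$ if it is of one of two types.

- **(L)** The coordinates of $T$ range over a given $D$-dimensional linear space of measurable functions. Linear maps on $\mathbb R^{d_t}$ have $D=d_t$.
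- **(K)** The coordinates lie in the reproducing kernel Hilbert space of a kernel with $k_t(x,x)\le1$, and their squared norms sum to at most $D$.

• *Source Geometry.* The following property can be read off the source Gram matrix.

**Definition 1 (Diffuse Source).** *For $\mu>0$, let $\mathcal N_a=\{b:\langle z_a,z_b\rangle^2>\mu\}$. The source is $(\mu,\delta)$-diffuse if $|\mathcal N_a|\le\delta M$ for every $a$.*

Independent random unit vectors are diffuse with high probability, with $\mu=O(\log M/d_s)$ and $\delta=1/M$.

• *Compatibility.* We measure compatibility by a transport cost.

**Definition 2 (Transfer Error).** *A* matching *is a random index $A\in[M]$, jointly distributed with $(X,Y)$, such that $\Pr(A=a)\le2/M$ for all $a$. For a margin $\gamma>0$, put*

$$\ell_\gamma(v,a)=\max_{b\in[M]}\Big\{\mathbf 1[y_b\ne y_a]+\tfrac1\gamma\langle z_b-z_a,v\rangle\Big\},$$

$$\mathrm{opt}_\gamma=\inf\big\{\mathbb E\,\ell_\gamma(TX,A)+\Pr(y_A\ne Y)\big\}.$$

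*The infimum is over all matchings and all $T\in\mathcal F_t$ with $\mathbb E\|TX\|^2\le2$.*

The two terms correspond to the transfer error rate and the combined risk in [1]. The learner knows neither $T$ nor $A$.

**Example 1.** Suppose the $z_a$ are unit vectors and $\|z_a-z_b\|^2\ge4\gamma$ whenever $y_a\neq y_b$. Then

$$\langle z_b-z_a,v\rangle=\langle z_b-z_a,v-z_a\rangle-\tfrac12\|z_b-z_a\|^2\le\|v-z_a\|^2-\tfrac14\|z_b-z_a\|^2,$$

so $\ell_\gamma(v,a)\le\|v-z_a\|^2/\gamma$. A good Wasserstein alignment that respects labels therefore makes $\mathrm{opt}_\gamma$ small.

• *Transferable Targets.* Given a source law $P$, a target on $\mathbb R^{d_t}$ is *$P$-transferable* if $(TX,Y)\sim P$ for some linear $T$. Nothing is assumed about the remaining target features. We call $P$ a *$J$-mixture* if its feature vector is $c_j+U$, where $j$ is uniform on $[J]$, the noise $U$ is independent of $j$, and $j$ determines the label.

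## 4 Theoretical Foundation

### 4.1 Obstacle to Uniform Convergence

The principle of [1] is to minimize the empirical target risk over well-aligned transformations. This principle cannot give the saving we seek. Let $h(v)$ be the label of a source point that maximizes $\langle z_b,v\rangle$.

**Theorem 1.** *Let $P$ be uniform on a source as in Example 1, with balanced labels $\pm1$. Suppose $p=d_t-2d_s\ge n_l+2$, and put $\kappa=4n_l/(p-n_l-1)$. There are a $P$-transferable target and a linear map $T$, depending on the labeled data, such that:*

1. *$T$ equals the true transformation at every labeled point;*
2. *the expected squared 2-Wasserstein distance from the law of $TX$ to the source marginal is at most $\kappa$;*
3. *the expected target risk of $h\circ T$ is at least $1-\kappa/\gamma$.*

So with $n_l\ll\gamma(d_t-2d_s)$, a map can fit every label, align almost perfectly, and still misclassify almost every point.

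### 4.2 Distribution-Free Label Complexity

We avoid this obstacle by fixing a short list of candidates before looking at the labels.

**Theorem 2 (Main Theorem).** *Let $\mathcal F_t$ have size $D$, let $\gamma,\epsilon\in(0,1]$, and put $\eta=\gamma\epsilon$. Suppose the source is $(\mu,\delta)$-diffuse with $\delta\le\eta^4/(8D)$. Let*

$$m=\Big\lceil\frac{8\mu D\log(2M)}{\eta^4}\Big\rceil,\qquad n_l\ge\frac{2m\log M}{\epsilon^2},\qquad n_u\ge\max\Big\{n_l,\frac{2D\log M}{\eta^4}\Big\}.$$

*Then, for every target domain, Algorithm 1 has error at most $\mathrm{opt}_\gamma+6\epsilon$.*

The size $D$ enters the number of labels only through $\mu D$. The number of classes and the complexity of the source labeling do not enter at all. The next result checks the hypotheses for a source whose within-cluster noise is as large as its signal.

**Corollary 1.** *Let $P$ be a $J$-mixture whose centers and noise are independent and uniform on the sphere of radius $1/2$ in $\mathbb R^{d_s}$, with arbitrary labels. Suppose $d_t\ge d_s\ge C\epsilon^{-2}\log J$ and $J\ge Cd_t/\epsilon^4$, where $C$ is an absolute constant. With probability at least $1-1/J$ over the centers and the source data, Algorithm 1 has error at most $\epsilon$ on every $P$-transferable target, using*

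$$n_s=O(J\log J),\qquad n_l=O\Big(\frac{d_t}{d_s}\cdot\frac{\log^3J}{\epsilon^6}\Big),\qquad n_u=O\Big(n_l+\frac{d_t\log J}{\epsilon^4}\Big).$$

### 4.3 Lower Bounds

**Theorem 3.** *Let $P$ have features in the unit ball and balanced labels $\pm1$. In (a)–(d), every learner has worst-case error at least $\frac12(1-n_l/N)$ whenever $N\ge1$. This holds even if it knows the target marginal and, except in (d), knows $P$.*

- **(a) Any source.** *Over $P$-transferable targets, take $N=\lfloor d_t/d_s\rfloor-1$. For $n_l\ge1$ the error is also at least $\frac14\min\{1,N/(2n_l)\}$.*
- **(b) Networks.** *If transferability is defined by ReLU networks with one hidden layer of width $2d_s+2$, take $N=d_t-2d_s$.*
- **(c) Coarse source.** *If $P$ is a $J$-mixture with $J\le d_t-d_s$, then over $P$-transferable targets take $N=(d_t-d_s)/4$.*
- **(d) No source labels.** *Let $P$ range over the balanced labelings of a $J$-mixture whose feature marginal is known. Over $P$-transferable targets, take any divisor $N\le d_t-d_s$ of $J/2$. The bound holds even for targets whose label is a linear function of their features.*
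- **(e) Few unlabeled data.** *If the learner knows $P$ but not the target marginal, and $n_l+n_u\le d_t-d_s$, its worst-case error over $P$-transferable targets is at least $1/2$.*

Fix a small $\epsilon$, and let $J$ be polynomial in $d_t\ge2d_s$. For balanced labels, Corollary 1 and part (a) give label complexity $\widetilde\Theta(d_t/d_s)$. Part (c) shows that requiring $J\gtrsim d_t$ is necessary. Parts (d) and (e) show that the saving needs both the source labels and the unlabeled data.

A learner can generate synthetic noise by itself, so (d) also shows that noise cannot replace a fine-grained source. By (c), a source with only a few clusters gives no comparable worst-case saving. This is consistent with the experiments in [5].

### 4.4 Exact Alignment

Call the source *generic* if the $Md_s$ coordinates of its points are algebraically independent over $\mathbb Q$. Lebesgue-almost every source is generic. Call $T$ *$\lambda$-aligned* if $TX\in\{z_1,\dots,z_M\}$ almost surely and $\Pr(TX=z_a)\le\lambda$ for every $a$.

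**Theorem 4.** *Let the source be generic, let $\mathcal F_t$ be of type (L), and suppose $r=\lfloor D/d_s\rfloor\ge1$. For every target marginal, the $\lambda$-aligned maps in $\mathcal F_t$ have the following properties.*

1. *A family with $\Pr(TX\ne T'X)>4(r+1)D\lambda$ for all distinct $T,T'$ has at most $2^{r+1}$ members.*
2. *If $r=1$, any two satisfy $\Pr(TX\ne T'X)\le2D\lambda$.*

The construction for Theorem 3(a) gives $2^{r-1}$ maps that are $(1/M)$-aligned and disagree pairwise with probability at least $1/(r-1)$. So for large even $M$, the count is sharp up to a factor of four.

**Corollary 2.** *Let $P$ be uniform on a generic source with balanced labels $\pm1$. Let $r=\lfloor d_t/d_s\rfloor\ge1$, $\epsilon<1/4$ and $M\ge16(r+1)d_t/\epsilon$. Let $n_l^*$ be the least number of labels with which a learner that knows $P$ and the target marginal attains error at most $\epsilon$ on all $P$-transferable targets. If $d_t<2d_s$, then $n_l^*=0$. Otherwise*

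$$\frac{r-1}{8\epsilon}\le n_l^*\le\Big\lceil\frac{4(r+1)}{\epsilon}\Big\rceil .$$

## 5 Bringing the Theory Into an Algorithm

Pool the $n=n_l+n_u$ target feature vectors, in uniformly random order, as $x_1,\dots,x_n$. Define an $n\times n$ matrix $\Pi$ as follows.

- For type (L), $\Pi$ is the orthogonal projector onto the vectors $(f(x_i))_{i\le n}$, with $f$ in the given linear space.
- For type (K), $\Pi=\mathbf K(\mathbf K+\frac nD\mathrm{Id})^{-1}$, where $\mathbf K=[k_t(x_i,x_j)]$.

For vectors $\Phi=(\Phi_1,\dots,\Phi_n)$ in $\mathbb R^{d_s}$, put $\|\Phi\|_\Pi^2=\frac1n\sum_{i,j}\Pi_{ij}\langle\Phi_i,\Phi_j\rangle$. For a row-stochastic $n\times M$ matrix $\pi$, put $\Phi^\pi_i=\sum_a\pi_{ia}z_a$. Finally, let $g(a,b)=\langle z_a,z_b\rangle\mathbf 1[b\notin\mathcal N_a]$, so that $g^2\le\mu$.

**Algorithm 1. Anchor Decoding for SsHeDA**

1. Draw anchors $j_1,\dots,j_m$ independently and uniformly from $[n]$.
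2. For each guess $(b_1,\dots,b_m)\in[M]^m$ of their source partners, compute the scores
$$\hat s_{ia}=\frac nm\sum_{q=1}^m\Pi_{ij_q}\,g(a,b_q).\tag{1}$$
Store, as a candidate, a row-stochastic minimizer of
$$\|\Phi^\pi\|_\Pi^2-\frac2n\sum_{i,a}\pi_{ia}\hat s_{ia}.\tag{2}$$
3. A candidate $\pi$ labels $x_i$ by drawing $b$ with probability $\pi_{ib}$ and predicting $y_b$. Output the candidate with the fewest expected mistakes on the labeled target data.

The algorithm solves $M^m$ convex quadratic programs. At fixed margin and accuracy, this number is $\exp(O((1+\mu D)\log^2M))$.

## 6 Conclusion and Future Works

For a fine-grained source and linear transformations, the worst-case label complexity of SsHeDA is governed by the ratio of the two feature dimensions. Both the source labels and the unlabeled target data are needed to reach it.

Several questions remain open. Diffuseness is sufficient, but we have not characterized all useful sources. We do not know the best powers of $\epsilon$ and $\log M$ in Theorem 2, and its constants make the gain asymptotic. Theorem 4 avoids these losses but requires exact alignment. Finally, Algorithm 1 is too slow for practical use, and we do not know whether polynomial time is possible with equally few labels.

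## Appendix A: Proof of Theorem 2

In Lemmas 1–3, the points $x_1,\dots,x_n$ and indices $a_1,\dots,a_n\in[M]$ are fixed. Put

$$\Phi^*_i=z_{a_i},\qquad s_{ia}=\sum_j\Pi_{ij}\langle z_a,z_{a_j}\rangle,\qquad V_T=1+\frac1n\sum_i\|Tx_i\|^2 .$$

**Lemma 1.** *We have $0\preceq\Pi\preceq\mathrm{Id}$ and $\operatorname{tr}\Pi\le D$. For all $T\in\mathcal F_t$ and all $\Phi$,*

$$\frac1n\sum_i\langle Tx_i,\Phi_i\rangle\le\sqrt{V_T}\,\|\Phi\|_\Pi .$$

*Proof.* Let $t\in\mathbb R^n$ list the values of one coordinate $f$ of $T$. For type (L), $\Pi$ is a projector of rank at most $D$ and $\Pi t=t$, so the claim follows from Cauchy–Schwarz.

For type (K), the eigenvalues of $\Pi$ lie in $[0,1]$, and $\operatorname{tr}\Pi\le\frac Dn\operatorname{tr}\mathbf K\le D$. The vector $t$ lies in the range of $\mathbf K$. Its minimum-norm interpolant has squared norm $t^\top\mathbf K^+t\le\|f\|^2$, where $+$ denotes the pseudoinverse. Hence

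$$t^\top\Pi^+t=\|t\|^2+\tfrac nD\,t^\top\mathbf K^+t\le\|t\|^2+\tfrac nD\|f\|^2 .$$

The sum over the coordinates of $T$ is at most $nV_T$, and Cauchy–Schwarz applies again. ∎

The next lemma is the source of the factor $\mu$. We estimate only the inner products of $\Pi\Phi^*$ with source points, and never the vectors themselves.

**Lemma 2.** *Let $\hat s$ be given by (1) for the correct guess $b_q=a_{j_q}$. Put*

$$\Delta=\frac1n\sum_i\max_a|\hat s_{ia}-s_{ia}|,\qquad \nu=\max_a\frac1n\,|\{j:a_j\in\mathcal N_a\}| .$$

*Then, over the choice of anchors,*

$$\mathbb E\Delta\le\sqrt{8\mu D\log(2M)/m}+\sqrt{D\nu}.$$

*Proof.* Let $\rho_i^2=n\sum_j\Pi_{ij}^2$. Since $\mathbb E\hat s_{ia}=\sum_j\Pi_{ij}g(a,a_j)$, Cauchy–Schwarz gives

$$|\mathbb E\hat s_{ia}-s_{ia}|\le\sum_{j:\,a_j\in\mathcal N_a}|\Pi_{ij}|\le\rho_i\sqrt\nu .$$

For a uniform sign vector $\sigma$ and vectors $v_1,\dots,v_M$, Massart's lemma [21] states that $\mathbb E\max_a|\langle\sigma,v_a\rangle|\le\sqrt{2\log(2M)}\max_a\|v_a\|$. Symmetrization, this lemma and Jensen's inequality give

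$$\begin{aligned}
\mathbb E\max_a|\hat s_{ia}-\mathbb E\hat s_{ia}|
&\le\frac2m\,\mathbb E\max_a\Big|\sum_q\sigma_q\,n\Pi_{ij_q}\,g(a,a_{j_q})\Big|\\
&\le\frac2m\Big(2\mu\log(2M)\sum_q\mathbb E\,n^2\Pi_{ij_q}^2\Big)^{1/2}
=\rho_i\sqrt{\frac{8\mu\log(2M)}m}.
\end{aligned}$$

Add the two bounds, average over $i$, and use $\frac1n\sum_i\rho_i\le(\operatorname{tr}\Pi^2)^{1/2}\le\sqrt D$. ∎

**Lemma 3.** *Let $\pi^\circ$ be the candidate for the correct guess. For every $T\in\mathcal F_t$,*

$$\frac1n\sum_{i,b}\pi^\circ_{ib}\mathbf 1[y_b\ne y_{a_i}]\le\frac1n\sum_i\ell_\gamma(Tx_i,a_i)+\frac2\gamma\sqrt{V_T\Delta}.$$

*Proof.* Replacing $\hat s$ by $s$ changes (2) by at most $2\Delta$ and turns it into $\|\Phi^\pi-\Phi^*\|_\Pi^2-\|\Phi^*\|_\Pi^2$. Comparing $\pi^\circ$ with the assignment $i\mapsto a_i$ therefore gives

$$\|\Phi^{\pi^\circ}-\Phi^*\|_\Pi^2\le4\Delta.$$

By Definition 2, every $b$ satisfies

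$$\mathbf 1[y_b\ne y_{a_i}]\le\ell_\gamma(Tx_i,a_i)+\tfrac1\gamma\langle z_{a_i}-z_b,Tx_i\rangle .$$

Average with weights $\pi^\circ_{ib}/n$ and apply Lemma 1 to $\Phi^*-\Phi^{\pi^\circ}$. ∎

**Proof of Theorem 2.** Fix $T$ and $A$ admissible in Definition 2. We may regard the pooled data as part of independent copies $(x_i,Y_i,a_i)$ of $(X,Y,A)$. The labeled positions form a uniform $n_l$-subset of $[n]$, independent of these triples and of the anchors. The list of candidates does not depend on this subset.

For a candidate $\pi$, let $R(\pi)$, $R_l(\pi)$ and $R_u(\pi)$ be the averages of $\sum_b\pi_{ib}\mathbf 1[y_b\ne Y_i]$ over all, labeled and unlabeled positions, respectively.

*Step 1 (The list contains a good candidate).* Each count in the definition of $\nu$ is binomial with success probability at most $2\delta$. Thus $\mathbb Ee^{n\nu}\le Me^{2(e-1)\delta n}$, and Jensen's inequality gives

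$$\mathbb E\nu\le4\delta+\frac{\log M}n\le\frac{\eta^4}D.$$

Lemma 2 and the choice of $m$ yield $\mathbb E\Delta\le2\eta^2$. Also $\mathbb EV_T\le3$. By Lemma 3 and Cauchy–Schwarz,

$$\mathbb ER(\pi^\circ)\le\Pr(y_A\ne Y)+\mathbb E\ell_\gamma(TX,A)+2\sqrt6\,\epsilon .\tag{3}$$

*Step 2 (The labels select a good candidate).* Condition on the triples and the anchors. Hoeffding's bound for sampling without replacement [20] gives $\mathbb Ee^{\theta(R(\pi)-R_l(\pi))}\le e^{\theta^2/(8n_l)}$ for each candidate and every real $\theta$. There are at most $M^m$ candidates, so

$$\mathbb E\max_\pi\big(R(\pi)-R_l(\pi)\big)\le\sqrt{\frac{m\log M}{2n_l}}\le\frac\epsilon2 .$$

Now $R_u-R_l=\frac n{n_u}(R-R_l)$ and $n/n_u\le2$. The output $\hat\pi$ therefore satisfies

$$\mathbb ER_u(\hat\pi)\le\mathbb ER_l(\hat\pi)+\epsilon\le\mathbb ER_l(\pi^\circ)+\epsilon=\mathbb ER(\pi^\circ)+\epsilon .$$

Combine this with (3), use $2\sqrt6<5$, and take the infimum over $T$ and $A$. ∎

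**Proof of Corollary 1.** Take $M=\lceil24J\log J\rceil$ and $t^2=6\log M/d_s$. A uniform unit vector $u$ and a fixed unit vector $v$ satisfy $\Pr(|\langle u,v\rangle|>t)\le2e^{-d_st^2/2}=2M^{-3}$. By this bound and Chernoff's bound, both of the following hold except with probability $4/M+2/J^2\le1/J$.

- Any two of the $J$ centers and $M$ source noise vectors have inner product at most $t/4$ in absolute value.
- Each cluster contains between $M/(2J)$ and $2M/J$ source points.

On this event the source is $(t^2,2/J)$-diffuse.

For a $P$-transferable target, extend the probability space so that $TX=c_j+U$ and $Y$ is the label of cluster $j$. Let $A$ be uniform among the source points of that cluster. Then $A$ is a matching and $y_A=Y$.

Except with probability $4/M^2$, the fresh noise $U$ also has inner product at most $t/4$, in absolute value, with all the vectors above. In that case $\langle z_b,TX\rangle$ is within $3t/4$ of $1/4$ for $b$ in cluster $j$, and is at most $t$ for all other $b$. Hence $\ell_{1/8}(TX,A)\le14t$. The loss never exceeds $17$, so

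$$\mathrm{opt}_{1/8}\le14t+68/M^2\le\epsilon/7$$

for large $C$. Apply Theorem 2 with $D=d_t$, $\mu=t^2$, $\gamma=1/8$ and accuracy $\epsilon/7$. ∎

## Appendix B: Proofs of Theorems 1 and 3

Let $(Z,S)\sim P$, where $S\in\{\pm1\}$ is the label. Draw $Z'$ from the source class with label $-S$. Since the labels are balanced, $(Z',-S)\sim P$.

**Proof of Theorem 1.** Take $X=(Z,Z',G)$ and $Y=S$, with $G\sim N(0,\mathrm{Id}_p)$ independent. The true transformation returns $Z$.

Let $\mathbf G$ and $\mathbf V$ have the rows $G_i$ and $Z_i-Z_i'$ of the labeled points. Put

$$B=\mathbf V^\top(\mathbf G\mathbf G^\top)^{-1}\mathbf G,\qquad T(z,z',w)=z'+Bw .$$

Then $TX_i=Z_i$ at every labeled point. The inverse Wishart mean is $\mathbb E(\mathbf G\mathbf G^\top)^{-1}=\mathrm{Id}/(p-n_l-1)$, and $\mathbf V$ is independent of $\mathbf G$. So for a fresh point,

$$\mathbb E\|TX-Z'\|^2=\mathbb E\|B\|_F^2\le\kappa.$$

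This proves the second claim. Since $\mathbf 1[h(v)\ne y_a]\le\ell_\gamma(v,a)$, Example 1 gives $\Pr(h(TX)\ne-S)\le\kappa/\gamma$, which proves the third. ∎

**Proof of Theorem 3.** Parts (a)–(d) share one argument. Let $(X,I,S)$ have a fixed law, where $I\in\{0,\dots,N\}$ and $\Pr(I=i)=p$ for each $i\ge1$. For $\sigma\in\{\pm1\}^N$, define a target by $Y=\sigma_IS$, with $\sigma_0=1$.

Draw $\sigma$ uniformly. Suppose an unlabeled point has $I=i\ge1$ and no labeled point has $I=i$. Then $\sigma_i$ is independent of that point's $S$ and of everything the learner sees, so the learner errs with probability $1/2$. Some $\sigma$ therefore forces error at least

$$\tfrac12Np(1-p)^{n_l}.$$

For $p=1/N$ this is at least $\frac12(1-n_l/N)$. For $p=\min\{1/N,1/(2n_l)\}$ it is at least $\frac14\min\{1,N/(2n_l)\}$. It remains to realize this family in each case. We write $e_i$ for standard basis vectors, set $e_0=0$, and pad $X$ with zeros to dimension $d_t$.

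(a) Take $I$ independent of $(Z,Z',S)$ and $X=(Z,\,e_I\otimes(Z'-Z))$. Let $T_\sigma$ add to $Z$ the blocks with $\sigma_i=-1$. Then $(T_\sigma X,Y)$ equals $(Z,S)$ or $(Z',-S)$ according to $\sigma_I$, so it has law $P$.

(b) Take $I$ independent and uniform on $[N]$, and $X=(Z,Z',e_I)$. The sign $s=\sigma_I$ is linear in $X$. For $|u|\le1$, the quantity $(u+s)_+-s_+$ equals $u$ if $s=1$ and $0$ if $s=-1$. Thus the network given coordinatewise by

$$(Z+s)_+-s_++(Z'-s)_+-(-s)_+$$

returns $Z$ or $Z'$ as in (a). It has $2d_s+2$ hidden units.

(c) Pair the positive centers with the negative centers, and repeat this list $\lfloor(d_t-d_s)/J\rfloor$ times. This gives at least $(d_t-d_s)/4$ pairs $(c_i^+,c_i^-)$, and we apply the argument with $N$ equal to their number. Take $(I,S)$ uniform, $U$ independent, and $X=(e_{(I,S)},U)$. Let $T_\sigma(e_{(i,s)},u)=c_i^{\sigma_is}+u$.

(d) Split the clusters into $N$ equal groups with balanced labels, and let $I$ be the group of the cluster that generated $Z$. Take $X=(Z,Se_I)$, so that $Y=\langle\sigma,Se_I\rangle$. This target is transferable for the source whose labels in group $i$ are multiplied by $\sigma_i$. Neither feature marginal depends on $\sigma$.

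(e) Take $X=O(\tau Z,G)$ and $Y=S$. Here $\tau>0$, the vector $G\sim N(0,\mathrm{Id}_{d_t-d_s})$ is independent, and $O$ is a Haar orthogonal matrix drawn once. Every such target is $P$-transferable.

Given all $(Z_i,S_i,G_i)$, the law of the $n$ observed feature vectors depends only on their Gram matrix $\tau^2[\langle Z_i,Z_j\rangle]+[\langle G_i,G_j\rangle]$. The second term is a Wishart matrix independent of all $(Z_i,S_i)$. It has a density on symmetric matrices because $n\le d_t-d_s$.

Translation is continuous in $L^1$. So as $\tau\to0$, the joint law of features and labels converges in total variation to one in which the labels are independent fair signs, independent of the features. The error, averaged over $O$, tends to $1/2$. ∎

## Appendix C: Proof of Theorem 4

It suffices to consider a finite family $\mathcal T$ of $\lambda$-aligned maps. Almost every $x$ has a *pattern* $\omega\in[M]^{\mathcal T}$, defined by $Tx=z_{\omega_T}$. Let $\Omega$ be the set of patterns whose probability $q(\omega)$ is positive.

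Define $E_T\in\{0,1\}^{\Omega\times M}$ by $E_T(\omega,a)=\mathbf 1[\omega_T=a]$, and let $\mathcal E$ be the real span of these matrices. Let $\zeta_j\in\mathbb R^M$ list the $j$th coordinates of the source points. Put

$$W_0=\{0\},\qquad W_j=\mathcal E\zeta_1+\dots+\mathcal E\zeta_j\subset\mathbb R^\Omega.$$

The vector $E_T\zeta_j$ is the $j$th coordinate of $TX$, written as a function of the pattern. These coordinates lie in a $D$-dimensional function space, so $\dim W_{d_s}\le D$.

*Step 1 (Dividing the dimension).* By pigeonhole, some $j\le d_s$ has $r':=\dim W_j-\dim W_{j-1}\le r$.

For $v\in\mathbb R^M$, the number $\dim(W_{j-1}+\mathcal Ev)$ is the rank of a matrix whose minors are integer polynomials in $\zeta_1,\dots,\zeta_{j-1},v$. By algebraic independence, a minor that is nonzero for some $v$ is nonzero for $v=\zeta_j$. So this dimension is largest at $v=\zeta_j$.

The subspace $\mathcal E_0=\{E\in\mathcal E:E\zeta_j\in W_{j-1}\}$ has codimension $r'$ in $\mathcal E$. We claim that every $E_0\in\mathcal E_0$ has its whole range inside $W_j$.

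Suppose instead that $E_0v\notin W_j$. Choose $E_1,\dots,E_{r'}\in\mathcal E$ so that the $E_i\zeta_j$ form a basis of $W_j$ modulo $W_{j-1}$. For small $\tau\ne0$, the vectors $E_i(\zeta_j+\tau v)$, $1\le i\le r'$, together with $E_0v$, remain independent modulo $W_{j-1}$. Also $E_0(\zeta_j+\tau v)\equiv\tau E_0v$ modulo $W_{j-1}$. Hence $\zeta_j+\tau v$ gives a larger dimension than $\zeta_j$, a contradiction.

*Step 2 (Aligned maps lie near a small subspace).* Let $F_T=\operatorname{diag}(\sqrt q)\,E_T$. In the Frobenius inner product,

$$\|F_T\|_F=1,\qquad\langle F_T,F_{T'}\rangle=\Pr(TX=T'X),\qquad F_T^\top F_T\preceq\lambda\,\mathrm{Id}.$$

Let $\mathsf P$ be the orthogonal projector onto $\operatorname{diag}(\sqrt q)\,W_{d_s}$. Its rank is at most $D$, so $\|\mathsf PF_T\|_F^2\le D\lambda$.

By Step 1, the linear map $E\mapsto(\mathrm{Id}-\mathsf P)\operatorname{diag}(\sqrt q)E$ vanishes on $\mathcal E_0$. The image $\mathcal U$ of $\mathcal E$ therefore has dimension $u\le r$, and

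$$\operatorname{dist}(F_T,\mathcal U)^2\le D\lambda\qquad\text{for all }T\in\mathcal T.\tag{4}$$

*Step 3 (The case $r=1$).* We may assume $D\lambda<1/2$. The matrices $(\mathrm{Id}-\mathsf P)F_T$ and $(\mathrm{Id}-\mathsf P)F_{T'}$ are collinear, with squared norms at least $1-D\lambda$. Their inner product thus has absolute value at least $1-D\lambda$. It differs by at most $D\lambda$ from $\langle F_T,F_{T'}\rangle\ge0$, so it is positive. Hence $\Pr(TX=T'X)\ge1-2D\lambda$.

*Step 4 (Counting).* Regard each $F_T$ as a vector indexed by $\Omega\times[M]$. Its $(\omega,a)$ entry is either $0$ or $\sqrt{q(\omega)}$.

Let $B$ have orthonormal columns spanning $\mathcal U$. For a set $H$ of $u$ rows with $\det B_H\ne0$, let $F^H$ be the element of $\mathcal U$ that agrees with $F$ on $H$. For $i\notin H$, the Schur complement formula gives

$$\det[B,F]_{H\cup\{i\}}=\pm\det B_H\cdot(F-F^H)_i .$$

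Each set of $u+1$ rows arises in this way at most $u+1$ times. By the Cauchy–Binet formula, $\sum_H(\det B_H)^2=1$ and

$$\sum_H(\det B_H)^2\|F-F^H\|^2\le(u+1)\det\big([B,F]^\top[B,F]\big)=(u+1)\operatorname{dist}(F,\mathcal U)^2 .$$

By (4), there is one $H$ for which the average of $\|F_T-F_T^H\|^2$ over $\mathcal T$ is at most $(r+1)D\lambda$. At least half of the maps then satisfy $\|F_T-F_T^H\|^2\le2(r+1)D\lambda$.

The vectors $F_T$ have at most $2^r$ different restrictions to $H$. If $|\mathcal T|>2^{r+1}$, two maps in this half have $F_T^H=F_{T'}^H$. For these two,

$$2\Pr(TX\ne T'X)=\|F_T-F_{T'}\|^2\le8(r+1)D\lambda,$$

which contradicts the assumed separation. ∎

**Proof of Corollary 2.** The true transformation is $(1/M)$-aligned. Each aligned $T$ defines a classifier, which returns the label of the source point $Tx$. If $r=1$, Theorem 4 shows that any such classifier has risk at most $2d_t/M\le\epsilon$.

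If $r\ge2$, choose a maximal family with the separation in Theorem 4. It has at most $2^{r+1}$ members, and by maximality one of them has risk at most $\beta=4(r+1)d_t/M$.

A classifier with risk $R$ and empirical risk $\widehat R$ satisfies $\mathbb E\exp\big(n_l[(1-e^{-1})R-\widehat R]\big)\le1$. So the expected maximum of $(1-e^{-1})R-\widehat R$ over the family is at most $(r+1)/n_l$. The empirical risk minimizer therefore has expected risk at most $2\beta+2(r+1)/n_l$. This is at most $\epsilon$ once $n_l\ge4(r+1)/\epsilon$. The lower bound is Theorem 3(a). ∎
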